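# THE LIMITS OF CONSTRUCTIVE DUAL METHODS FOR BINARY QUADRATIC CONSTRAINED PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study bound improving sequences whose Lagrangean multipliers are sums of squares from an arbitrary linear space of functions. The space is chosen before the constraint is known. Such duals contain those of all linear and semidefinite extended formulations, and they can be exponentially stronger.

We prove that every such space of dimension at most $2^{cn/\log^2 n}$ fails on a problem with $n$ binary variables and one convex quadratic constraint. The constraint is violated by any prescribed factor at every binary point, yet no choice of multipliers shows it to be infeasible. It follows that, even with exact knapsack subproblems and distinct objective values, either the dimension of the space or the worst-case number of iterations is $2^{\Omega(n/\log^2 n)}$. The main tool is a restriction theorem for positive semidefinite matrix functions, with exponentially small error and a nearly linear number of variables.

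## 1. INTRODUCTION

Our subject is the cost of closing a duality gap constructively. Bárcia and Coelho (1987) add the current lower bound to a nonlinear discrete problem as a constraint, solve the strengthened Lagrangean dual, and repeat. For binary problems with a convex quadratic constraint they reduce each step to a linear knapsack and a convex program, and they prove convergence when all objective values are distinct. Their aim is a computationally efficient method.

We ask whether this aim can be reached by strengthening the subproblem. We allow any lifting to a linear or semidefinite program, any convexification of the constraint, exact knapsack information, and multipliers which are themselves functions of the variables. The lifting must not depend on the constraint, and only the bound is carried from one iteration to the next. We show that all these methods have nearly exponential cost. No complexity assumption is used, and the magnitude of the multipliers is unrestricted.

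Section 2 defines the methods, places them among earlier work, and shows that they do converge on bounded polynomial problems once the space of multipliers is large enough. Section 3 proves the restriction theorem. Section 4 derives the lower bounds, Theorems 6 and 7, and separates the methods from ordinary extended formulations. Section 5 lists what is left open.

## 2. BOUND IMPROVING SEQUENCES WITH FUNCTIONAL MULTIPLIERS

We start from a feasible problem

$$z^*=\min\{f(x):\ g_1(x)\le0,\dots,g_s(x)\le0,\ x\in X\}.\tag{P}$$

A *scheme* is a finite dimensional linear space $U$ of real functions on $X$ which contains the constants. Let $\Sigma(U)$ be the cone of sums of squares of members of $U$. Let $\Gamma(U)$ be the cone of functions

$$\sum_{I\subseteq\{1,\dots,s\}}\sigma_I\prod_{i\in I}(-g_i),\qquad \sigma_I\in\Sigma(U).$$

These functions are nonnegative on the feasible set. Given a lower bound $l_k\le z^*$, we dualize the constraints together with the redundant constraint $f\ge l_k$:

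$$l_{k+1}=\sup\{l:\ f-l=\tau_0+\tau_1(f-l_k)\text{ on }X,\ \ \tau_0,\tau_1\in\Gamma(U)\}.\tag{1}$$

This is a semidefinite program, and $l_k\le l_{k+1}\le z^*$.

When $X=B^n=\{0,1\}^n$ and $f$ is linear, we also admit all inequalities valid for the knapsack set $X_k=\{x\in B^n:f(x)\ge l_k\}$:

$$l_{k+1}=\sup\Big\{l:\ f-l=\tau_0+\sum_j\tau_j\alpha_j\text{ on }B^n\Big\}.\tag{2}$$

Here $\tau_0,\tau_j\in\Gamma(U)$, and the $\alpha_j$ are any finite number of affine functions nonnegative on $X_k$.

For a single quadratic constraint $g\le0$, formula (2) dominates the variable splitting step of Bárcia and Coelho, already when $U$ consists of the affine functions. Indeed, their knapsack subproblem supplies one function $\alpha_j$. Their continuous subproblem supplies, by the minimax theorem and up to an arbitrarily small error, a constant multiplier for $g$ and a convex quadratic nonnegative on $[0,1]^n$. Expanded at its minimizer, this quadratic is a sum of squares of affine functions plus an affine function nonnegative on the cube. Changes of the diagonal through $x_i^2=x_i$ do not alter functions on $B^n$, so they are all covered.

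Extended formulations are covered too. Suppose a relaxation of the Boolean quadric polytope has a linear or semidefinite formulation of size $r$. By the factorization theorems of Yannakakis (1991), Gouveia, Parrilo and Thomas (2013) and Fiorini et al. (2015), all its valid inequalities lie in $\Sigma(U)$ for one scheme $U$ of dimension $O(r^2)$. Adding a quadratic constraint to the formulation amounts to giving that constraint a *constant* multiplier.

Much is known about constant multipliers. Lee, Raghavendra and Steurer (2015) proved a semidefinite lower bound $2^{\Omega(n^{2/13})}$. Kothari, Meka and Raghavendra (2017) proved weakly exponential bounds for approximation by linear programs. A recent preprint (arXiv:2612.35578) obtains exponential bounds for linear and semidefinite formulations and their approximations. These statements concern formulations, whereas a functional multiplier adds a whole matrix inequality whose coefficients depend on the instance. Theorem 8 shows that this can give an exponential saving.

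For functional multipliers, Blekherman, Gouveia and Pfeiffer (2016) proved tight lower bounds when $U$ is the space of polynomials of a given degree. The usefulness of lifting a constraint on the objective was shown by Chlamtáč, Friggstad and Georgiou (2013). We know of no earlier lower bound for functional multipliers from an arbitrary space.

We first record that one scheme of finite dimension suffices for all bounded polynomial problems of a given format. Integrality conditions may be included as pairs of polynomial inequalities. Without the constraint $f\ge l_k$ the degrees must in general tend to infinity (Stengle, 1996).

**Theorem 1:** For all $n,s,d$ there is a $\Delta$ with the following property. Let $X=\mathbb R^n$, let $f,g_1,\dots,g_s$ be polynomials of degree at most $d$, and let $g_1=|x|^2-R^2$. If $U$ consists of the polynomials of degree at most $\Delta$, then (1) converges to $z^*$ from every $l_0\le z^*$.

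**Proof:** Write $\Gamma$ for $\Gamma(U)$. We enlarge $\Delta$ a bounded number of times, each time to a value depending only on $n,s,d$.

Suppose the limit $l$ is below $z^*$, and put $\phi=f-l$. The system $g\le0$, $\phi\le0$ has no solution. The Positivstellensatz, with degrees bounded independently of the coefficients (Lombardi, Perrucci and Roy, 2020), gives $\tau_1\phi=1+\tau_0$ with $\tau_0,\tau_1\in\Gamma$.

For every polynomial $q$ of bounded degree, $C-q\in\Gamma$ when the constant $C$ is large. This follows from $R^{2|a|}-x^{2a}\in\Gamma$ and $(1\pm x^a)^2\in\Gamma$ for monomials $x^a$. Choose $\epsilon>0$ with $1-\epsilon\tau_1\in\Gamma$. Put $w=(1-\epsilon\tau_1)^2$, and choose $C$ with $C-w\in\Gamma$. Then

$$\phi=\phi w+\epsilon(1+\tau_0)(2-\epsilon\tau_1)=\phi w+\epsilon+\tau,\qquad\tau\in\Gamma.$$

With $\eta=l-l_k\ge0$ this becomes

$$f-(l+\epsilon-C\eta)=w(f-l_k)+\eta(C-w)+\tau.$$

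Hence $l_{k+1}>l$ for large $k$, which is impossible. ∎

The rest of the paper concerns how large a scheme must be when $n$ grows.

## 3. RESTRICTION OF POSITIVE SEMIDEFINITE FUNCTIONS

We write $\mathrm E$ for the uniform average over a cube and $\mathrm E_J$ for the average over the coordinates in $J$. Logarithms are to base 2 unless written $\ln$. A symmetric matrix function on $B^n$ has an expansion $G=\sum_T\hat G(T)\chi_T$, where $\chi_T(x)=(-1)^{\sum_{i\in T}x_i}$. With $|\cdot|$ the Frobenius norm, put

$$\|G\|^2=\mathrm E|G|^2=\sum_T|\hat G(T)|^2,$$

$$\mathcal E(G)=\sum_T\frac{|T|}n|\hat G(T)|^2=\frac1{4n}\sum_i\mathrm E|G(x)-G(x\oplus e_i)|^2.$$

A family $\mathcal T$ of subsets of $\{1,\dots,n\}$ is *$J$-determined* if the membership of $T$ in it depends only on $T\cap J$. We write $G^{\mathcal T}=\sum_{T\in\mathcal T}\hat G(T)\chi_T$.

Let $\rho$ be a function on $B^n$ with positive semidefinite values. We decompose it into layers. For $\lambda>0$ let $\varphi_\lambda(u)=1-\lambda/u$ if $u>\lambda$, and $\varphi_\lambda(u)=0$ otherwise. Put $R_\lambda(x)=\varphi_\lambda(\rho(x))$, and define

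$$\mu(T)=3\int_0^\infty|\hat R_\lambda(T)|^2d\lambda,\qquad \omega(T)=18\int_0^\infty\lambda|\hat R_\lambda(T)|^2d\lambda.$$

We treat $\mu$ and $\omega$ as measures on the sets $T$. For a $J$-determined family $\mathcal T$, put

$$\rho[J,\mathcal T]=3\int_0^\infty\mathrm E_J\big(R_\lambda^{\mathcal T}\big)^2\,d\lambda\ \succeq0.$$

**Theorem 2:** The following hold.

(i) If $J$-determined families $\mathcal T_i$ partition all subsets, then $\sum_i\rho[J,\mathcal T_i]=\mathrm E_J\rho$.

(ii) $\mathrm E\operatorname{tr}\rho[J,\mathcal T]=\mu(\mathcal T)$ and $\|\rho[J,\mathcal T]\|^2\le\omega(\mathcal T)$.

(iii) $\sum_T\omega(T)=\frac32\|\rho\|^2$ and $\sum_T\frac{|T|}n\omega(T)\le\frac92\mathcal E(\rho)$.

**Proof:** For $u>0$, direct integration gives

$$\int\varphi_\lambda(u)^2d\lambda=\frac u3,\qquad\int\lambda\varphi_\lambda(u)^2d\lambda=\frac{u^2}{12},\qquad\int\lambda\varphi_\lambda'(u)^2d\lambda=\frac14.$$

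The first identity says that $\rho=3\int R_\lambda^2d\lambda$. If $T\cap J\ne T'\cap J$ then $\mathrm E_J(\chi_T\chi_{T'})=0$, so the cross terms between different families vanish. This proves (i).

The equality in (ii) is Parseval's identity. For the inequality let $Q_\lambda=\mathrm E_J(R_\lambda^{\mathcal T})^2$. As in (i), we have $0\preceq Q_\lambda\preceq\mathrm E_JR_\lambda^2\preceq I$. Therefore

$$\Big\|3\int Q_\lambda d\lambda\Big\|^2=18\iint_{\lambda'<\lambda}\mathrm E\operatorname{tr}(Q_\lambda Q_{\lambda'})\le18\int\lambda\,\mathrm E\operatorname{tr}Q_\lambda\,d\lambda=\omega(\mathcal T).$$

The second identity gives the first part of (iii). The third, with Minkowski's inequality, gives

$$\int\lambda\big(\varphi_\lambda(u)-\varphi_\lambda(u')\big)^2d\lambda\le\tfrac14(u-u')^2.$$

If symmetric matrices $G,G'$ have orthonormal eigenvectors $v_i,v'_j$ and eigenvalues $u_i,u'_j$, then for every function $\varphi$

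$$|\varphi(G)-\varphi(G')|^2=\sum_{i,j}\big(\varphi(u_i)-\varphi(u'_j)\big)^2\langle v_i,v'_j\rangle^2.$$

Applying this on each edge of the cube yields $\int\lambda\,\mathcal E(R_\lambda)d\lambda\le\mathcal E(\rho)/4$, which completes (iii). ∎

Call $D:B^m\to\mathbb R$ *$d$-positive* if $\mathrm E[Dq^2]\ge0$ for every polynomial $q$ of degree at most $d$. For a list $S$ of $m$ distinct indices, $x_S\in B^m$ denotes the corresponding subvector.

Testing a large formulation with $D(x_S)$ is the method of Lee, Raghavendra and Steurer (2015). Their error is polynomially small, and we need it to be exponentially small, as it is for linear programs in Kothari, Meka and Raghavendra (2017).

**Theorem 3:** For every $C\ge1$ there is a $C'$ with the following property. Let $1\le d<m$, and let $\rho$ map $B^n$ to the positive semidefinite $N\times N$ matrices of trace at most 1. Assume one of the following:

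(a) $d\ge m/C$, $\ N\le2^{Cm}$, $\ n\ge C'm\log^2m$, and $\epsilon=2^{-Cm}$;

(b) $N\le m^{Cd}$, $\ n\ge m^{C'}$, and $\epsilon=m^{-Cd}$.

Then there is a list $S$ of $m$ distinct indices such that every $d$-positive $D$ satisfies

$$\mathrm E[D(x_S)\rho(x)]\succeq-\epsilon\|D\|_\infty I.$$

**Proof:** We average out random coordinates, one block at a time. A function with large $\mathcal E$ loses norm when this is done. A function with small $\mathcal E$ is split into layers, and the coordinates averaged later are used to detect the components of high degree. These components are sent back to be decomposed again.

*Parameters.* Let $0<\theta\le1/4$ and an integer $k\ge2$ be chosen later. Put

$$\gamma=\theta/9,\qquad\zeta=1-\gamma/4,\qquad H=\lceil\log k\rceil,\qquad\ell=\lceil8H^2\theta^{-2}\ln(1/\gamma)\rceil.$$

Draw $k$ blocks of $\ell$ indices, numbered $0,\dots,k-1$, and a list $S$ of $m$ indices. All indices are independent and uniform in $\{1,\dots,n\}$. We write $\mathbb E$ for expectation over these draws. Let $J_{t,a}$ be the set of indices in blocks $t,\dots,t+a-1$, and let $J=J_{0,k}$.

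*Tests.* Fix a starting time $t<k$. For each age $a=2^j\le k-t$, say that a set $T$ *fails at age $a$* if more than a fraction $\theta(1+j/H)$ of the $a\ell$ draws in blocks $t,\dots,t+a-1$ lie in $T$. Let $\mathcal T_{t,a}$ be the family of sets which fail for the first time at age $a$. It is $J_{t,a}$-determined. Let $\mathcal U_t$ be the family of sets which never fail.

For a fixed $T$ we have

$$\Pr[T\in\mathcal T_{t,1}]\le\frac{|T|}{\theta n},\qquad\Pr[T\in\mathcal T_{t,a}]\le\gamma^{2a}\quad(a\ge2),\tag{3}$$

$$\Pr[T\in\mathcal U_t]\le\gamma^{k-t}\qquad\text{if }|T|>3\theta n.\tag{4}$$

The first bound is Markov's inequality.

For the second, $T$ must pass at age $a/2$ and fail at age $a$, and the two thresholds differ by $\theta/H$. According as $|T|/n$ lies above or below their midpoint, the first or the second observed fraction deviates from its mean by at least $\theta/(2H)$. Hoeffding's inequality bounds the probability by $\exp(-a\ell\theta^2/(4H^2))\le\gamma^{2a}$.

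For (4), the last age satisfies $a>(k-t)/2$, and its threshold is at most $2\theta$. The probability of passing it is at most $\exp(-2a\ell\theta^2)\le\gamma^{2a}$.

*Decomposition.* We define positive semidefinite functions $\rho_0=\rho,\rho_1,\dots,\rho_k$, where $\rho_t$ is determined by the blocks before $t$. Call a time $t<k$ *smooth* if $\mathcal E(\rho_t)\le\gamma\|\rho_t\|^2$, and *rough* otherwise.

- A rough time $t$ sends $\mathrm E_{J_{t,1}}\rho_t$ to time $t+1$.
- A smooth time $t$ sends $\rho_t[J_{t,a},\mathcal T_{t,a}]$ to time $t+a$, for each age $a$.

For $t\ge1$, the function $\rho_t$ is the sum of everything sent to time $t$. Let $\mu_t,\omega_t$ be the measures associated with $\rho_t$.

Apply $\mathrm E_J$ to each $\rho_t$, use Theorem 2(i) at the smooth times, and sum over $t<k$. The intermediate terms cancel, and we obtain

$$\mathrm E_J\rho=\mathrm E_J\rho_k+\sum_{t\text{ smooth}}\rho_t[J,\mathcal U_t].\tag{5}$$

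*Decay.* Let $\Psi_t=(\mathbb E\|\rho_t\|^2)^{1/2}$, so that $\Psi_0\le1$. Condition on the blocks before $t$. If $t$ is rough, the function sent to $t+1$ has expected squared norm

$$\sum_T\Big(1-\frac{|T|}n\Big)^\ell|\hat\rho_t(T)|^2\le\|\rho_t\|^2-\mathcal E(\rho_t)\le(1-\gamma)\|\rho_t\|^2.$$

If $t$ is smooth, Theorem 2 and (3) bound the same quantity by $\frac{9\gamma}{2\theta}\|\rho_t\|^2=\frac12\|\rho_t\|^2$. They also bound the expected squared norm of the function sent to $t+a$, for $a\ge2$, by $\frac32\gamma^{2a}\|\rho_t\|^2$. The triangle inequality now gives

$$\Psi_{t+1}\le\Big(1-\frac\gamma2\Big)\Psi_t+\sqrt{\tfrac32}\sum_{a=2}^{t+1}\gamma^a\Psi_{t+1-a}.$$

Since $\gamma\le1/36$, we have $\sqrt{3/2}\,\gamma^2/(\zeta-\gamma)\le\gamma/4$. By induction $\Psi_t\le\zeta^t$, and consequently

$$\mathbb E\,\mathrm E\operatorname{tr}\rho_t\le\sqrt N\zeta^t.\tag{6}$$

*Choice of $S$.* Define the error

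$$\beta=\mathrm E\operatorname{tr}\rho_k+\sum_{t\text{ smooth}}\mu_t\{T\in\mathcal U_t:\ |T\cap S|>d\}.$$

The measure $\mu_t$ has total mass $\mathrm E\operatorname{tr}\rho_t$, and it is independent of $\mathcal U_t$ and $S$. For sets with $|T|>3\theta n$ we use (4). For the others, $\Pr[|T\cap S|>d]\le\binom m{d+1}(3\theta)^{d+1}$. With (6) this gives

$$\mathbb E\beta\le\sqrt N\Big[\zeta^k+\sum_{t<k}\zeta^t\Big(\gamma^{k-t}+\tbinom m{d+1}(3\theta)^{d+1}\Big)\Big]\le\sqrt N\Big[2e^{-\theta k/36}+108\tbinom m{d+1}(3\theta)^d\Big].$$

Let $\mathcal G$ be the event that the entries of $S$ are distinct and lie outside $J$. When $n\ge k\ell+m$, its probability is at least $(1-(k\ell+m)/n)^m$.

In case (a), take $\theta$ a sufficiently small constant and $k$ a sufficiently large constant multiple of $m$. Then $k\ell=O(m\log^2m)$, so $\Pr[\mathcal G]\ge2^{-m}$ for large $C'$.

In case (b), take $\theta=m^{-C_1}$ and $k=\lceil36C_1\theta^{-1}d\ln m\rceil$ with $C_1$ sufficiently large. Then $\Pr[\mathcal G]\ge1/2$ for large $C'$.

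In both cases the constants can be chosen, in terms of $C$ only, so that $\mathbb E\beta\le\Pr[\mathcal G]\,\epsilon^2/16$. Fix an outcome in $\mathcal G$ with $\beta\le\epsilon^2/16$.

*Positivity.* Let $v$ be a unit vector. As $S$ avoids $J$, the operator $\mathrm E_J$ does not change averages against $D(x_S)$. We may therefore use (5).

For smooth $t$, let $R_{t,\lambda}$ be the layers of $\rho_t$. Write $R_{t,\lambda}^{\mathcal U_t}=P+Q$, where $P$ collects the terms with $|T\cap S|\le d$. Once the variables outside $S$ are fixed, the entries of $Pv$ have degree at most $d$. Thus $\mathrm E[D(x_S)|Pv|^2]\ge0$, and

$$\mathrm E\big[D(x_S)|(P+Q)v|^2\big]\ge-\|D\|_\infty\big(2\|P\|\|Q\|+\|Q\|^2\big)\ge-3\|D\|_\infty\|P+Q\|\,\|Q\|.$$

Integrate against $3\,d\lambda$ and sum over smooth $t$. The total of $\|P+Q\|^2$ is at most $\mathrm E\operatorname{tr}\rho\le1$, by (5). The total of $\|Q\|^2$ is at most $\beta$. The term $\rho_k$ contributes at least $-\|D\|_\infty\beta$. By the Cauchy–Schwarz inequality,

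$$v^{\mathsf T}\mathrm E[D(x_S)\rho(x)]v\ge-\|D\|_\infty(3\sqrt\beta+\beta)\ge-\epsilon\|D\|_\infty.\qquad∎$$

## 4. BINARY QUADRATIC CONSTRAINED PROBLEMS

We now turn to the problems

$$\min\{cx:\ g(x)\le0,\ x\in B^n\},\qquad g\text{ a convex quadratic}.\tag{BQP}$$

Theorem 3 has an error term, and a very large multiplier could exploit it. We remove the error in two steps. First we rescale the scheme so that none of its members is too concentrated. Then we use a functional which is positive by a definite margin.

The first step is an approximate form of the radial isotropic position of Barthe (1998) and Forster (2002). We include the short proof.

**Theorem 4:** Let $U$ be a scheme of dimension $N$ on $B^n$. There is a function $h\ge0$, not identically zero, such that $hU$ has a basis $v_1,\dots,v_r$ with $\mathrm E[v_iv_j]=\delta_{ij}$ and $\sum_iv_i(x)^2\le2N$ for all $x$.

**Proof:** Let $u(x)\in\mathbb R^N$ list the values of a basis of $U$. These vectors are nonzero because $1\in U$. Choose a nonempty $Y\subseteq B^n$ maximizing $|Y|/r$, where $r$ is the rank of $u(Y)$. Then $r/|Y|\le N2^{-n}$. Regard the vectors $u(x)$, $x\in Y$, as vectors of $\mathbb R^r$.

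By maximality, the constant vector $r/|Y|$ satisfies all rank inequalities of the matroid on $Y$. By Edmonds (1970), it is a convex combination of incidence vectors of bases. Put $G(t)=\sum_{x\in Y}e^{t_x}u(x)u(x)^{\mathsf T}$. By the Cauchy–Binet formula, $\det G(t)$ is at least a positive constant times $\max_Z\exp(\sum_{x\in Z}t_x)$, the maximum being over the bases $Z$. Hence

$$\ln\det G(t)-\frac r{|Y|}\sum_{x\in Y}t_x$$

is bounded below. A smooth function bounded below has points of arbitrarily small gradient. At such a point,

$$e^{t_x}u(x)^{\mathsf T}G(t)^{-1}u(x)\le2r/|Y|\qquad(x\in Y).$$

Take $h(x)=e^{t_x/2}$ and $v(x)=2^{n/2}h(x)G(t)^{-1/2}u(x)$ on $Y$. Let both vanish elsewhere. ∎

For the second step we use the theorem of Grigoriev (2001) and Schoenebeck (2008), in the following form. Draw $M=20n_0$ independent random equations $y_i+y_j+y_k\equiv b\pmod2$ in $n_0$ binary variables. There is a constant $\delta_0>0$ such that, with probability tending to 1, some linear functional $L_0$ on functions of $y$ satisfies

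$$L_0(1)=1,\qquad L_0(q^2)\ge0,\qquad L_0(\xi q^2)=0.$$

This holds for all $q$ of degree at most $\delta_0n_0$ and for the violation indicator $\xi$ of each equation.

**Theorem 5:** For every $K>1$ there is a $\delta>0$ such that the following holds for all large multiples $m$ of 21, with $d=\lfloor\delta m\rfloor$. There are an integer matrix $A$, an integer vector $b$, a number $p>0$ and a function $D$ on $B^m$ such that, with $g(z)=|Az-b|^2-p$:

(i) $Kp\le|Az-b|^2\le9m$ for every $z\in B^m$;

(ii) $\|D\|_\infty\le2^m$;

(iii) both $D-18^{-m}$ and $-(g+1)D$ are $d$-positive.

**Proof:** Take the random system with $n_0=m/21$. Give each equation a new binary variable $w$, and let $y_i+y_j+y_k-2w-b$ be the corresponding row of $Az-b$, where $z=(y,w)$. Each row has absolute value at most 3 on the cube, and it is nonzero if the equation is violated. Put $p=M/(3K)$.

With probability tending to 1, every $y$ violates at least $M/3$ equations. Indeed the failure probability is at most $2^{n_0}e^{-M/18}$. This gives (i).

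For small $\delta$, also with probability tending to 1, every set of at most $d$ variables meets at most $M/(30K)$ rows. The $w$ variables of the set meet at most $d\le M/(60K)$ rows. A fixed set of at most $d$ of the $y$ variables meets each row with probability at most $63\delta$. The probability that some such set meets $M/(60K)$ rows or more is therefore at most $2^{n_0}2^M(63\delta)^{M/(60K)}$.

Fix a system with these properties for which $L_0$ exists. Substitute for each $w$ the majority of its three $y$ variables, a polynomial of degree 3. Each squared row then becomes the violation indicator of its equation. For small $\delta$, composing this substitution with $L_0$ gives a functional $L$ on functions of $z$ such that

$$L(1)=1,\qquad L(q^2)\ge0,\qquad L(\text{row}^2\cdot q^2)=0\qquad(\deg q\le d+4).$$

By Cauchy–Schwarz, $|L(\chi_T)|\le1$ for $|T|\le2d+8$. Redefine $L$ to be zero on the characters of higher degree.

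For $e\in B^m$ write $F_e(z)=F(z\oplus e)$. Define $D$ by letting $\mathrm E[DF]$ be the average of $L(F_e)$ over all $e$ with at most $d$ ones. Every Fourier coefficient of $D$ lies in $[-1,1]$, which proves (ii).

Let $\deg q\le d$, and let $e$ have at most $d$ ones. A row not meeting the support of $e$ contributes zero to $L\big((|Az-b|^2q^2)_e\big)$. For any other row, 9 minus its shifted square is a nonnegative function of four variables, hence the square of a polynomial of degree at most 4. That row contributes at most $9L(q_e^2)$. Since $9M/(30K)\le p-1$ for large $m$, we get $L\big(((g+1)q^2)_e\big)\le0$. Thus $-(g+1)D$ is $d$-positive.

For the margin, note that $q(z\oplus e)$ has degree at most $d$ in $e$. Identifying $e$ with its support, Möbius inversion gives, for every $e'\in B^m$,

$$q_{e'}=\sum_{T\subseteq e',\,|T|\le d}\ \sum_{e\subseteq T}(-1)^{|T\setminus e|}q_e.$$

This sum has at most $3^m$ terms, and $L(\cdot^2)^{1/2}$ is a seminorm on polynomials of degree at most $d$. Therefore

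$$L(q_{e'}^2)\le9^m\max_{|e|\le d}L(q_e^2)\le18^m\,\mathrm E[Dq^2].$$

The average of $q_{e'}^2$ over all $e'$ is the constant $\mathrm Eq^2$. So $\mathrm Eq^2\le18^m\mathrm E[Dq^2]$, which completes (iii). ∎

We come to the central result.

**Theorem 6:** For every $K>1$ there is a $c_0>0$ such that the following holds for all large $n$. Let $U$ be any scheme on $B^n$ of dimension at most $2^{c_0n/\log^2n}$. Then there is a constraint $g(x)=|Ax-b|^2-p\le0$, with $A,b$ integer and $p>0$, such that

$$|Ax-b|^2\ge Kp\qquad\text{for every }x\in B^n,$$

and there is a linear functional $\Lambda$ on the functions on $B^n$ with

$$\Lambda(1)=1,\qquad\Lambda(\sigma)\ge0,\qquad\Lambda(g\sigma)\le0\qquad\text{for all }\sigma\in\Sigma(U).\tag{7}$$

Moreover $\Lambda(g\sigma)<0$ if $\sigma\in\Sigma(U)$ is positive everywhere. In particular, no $\sigma_0,\sigma_1\in\Sigma(U)$ satisfy $\sigma_1g=1+\sigma_0$, and none with $\sigma_1$ positive everywhere satisfy $\sigma_1g=\sigma_0$.

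**Proof:** Take $\delta$ from Theorem 5, let $C=\max(8,2/\delta)$, and take $C'$ from Theorem 3. Let $m$ be the largest multiple of 21 with $C'm\log^2m\le n$. For small $c_0$ we have $N=\dim U\le2^m$.

Take $h$ and $v$ from Theorem 4, and apply Theorem 3(a) to $\rho=vv^{\mathsf T}/(2N)$. Place the functions $g$ and $D$ of Theorem 5 on the coordinates $S$ obtained, and put $\eta=18^{-m}$.

The functions $D-\eta$ and $-(g+1)D$ are $d$-positive and bounded by $10m2^m$. The basis $v$ is orthonormal. So for either function $D'$ and every $\psi\in hU$,

$$\mathrm E[D'\psi^2]\ge-2N\cdot10m2^m\cdot2^{-8m}\,\mathrm E\psi^2\ge-\frac\eta3\mathrm E\psi^2$$

when $m$ is large. It follows that

$$\mathrm E[D\psi^2]\ge\frac{2\eta}3\mathrm E\psi^2,\qquad-\mathrm E[Dg\psi^2]\ge\mathrm E[D\psi^2]-\frac\eta3\mathrm E\psi^2\ge\frac\eta3\mathrm E\psi^2.$$

Since $h\in hU$ is nonzero, $\mathrm E[Dh^2]>0$. The functional

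$$\Lambda(F)=\mathrm E[Dh^2F]\,/\,\mathrm E[Dh^2]$$

has all the stated properties. ∎

The scheme of all functions has dimension $2^n$ and certifies every infeasible constraint. The exponent in Theorem 6 is therefore optimal up to a factor $O(\log^2n)$.

The theorem also bounds the size of certificates in Hilbert's 17th problem. For large $\lambda$, the quartic $g+\lambda\sum_i(x_i^2-x_i)^2$ is positive on $\mathbb R^n$. So for every scheme $U$ on $\mathbb R^n$ of the above dimension, whatever the degree or nature of its members, some positive quartic is not a quotient of members of $\Sigma(U)$ with a positive denominator.

We now return to the sequence (2).

**Theorem 7:** There is a $c_1>0$ such that the following holds for all large $n$, with $r=\lfloor c_1n/\log^2n\rfloor$. For every scheme $U$ on $B^n$ of dimension at most $2^r$, there is a feasible convex quadratic constraint for which the sequence (2), started at $l_0=0$, behaves as follows.

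(i) With the objective $\sum_i2^{i-1}x_i$, whose values on $B^n$ are all distinct, $z^*=2^{n-1}$ and $l_k\le k2^{-r}z^*$ for all $k$.

(ii) With the objective $x_n$, $z^*=1$ and $l_k=0$ for all $k$.

Both statements remain true if the bound is rounded up to an integer after each step.

**Proof:** Put $n'=n-r-1$ and write $x=(y,t,x_n)$, with $y\in B^{n'}$ and $t\in B^r$. Let $U'$ be spanned by the functions $u(y,t,0)a(y)$ of $y$, where $u\in U$, $t\in B^r$ and $a$ is affine. Its dimension is at most $n2^{2r}$. For small $c_1$, Theorem 6 applies to $U'$ with $K=2$, and it gives $A,b,p,\Lambda$. We take the constraint

$$|Ay-(1-x_n)b|^2\le p.$$

No point with $x_n=0$ is feasible, and $(0,\dots,0,1)$ is feasible. This gives the two optimal values.

For (i) we show by induction that $l_k\le k2^{n'}$ for $k\le2^r$. Suppose this holds for some $k<2^r$. Restrict an identity of the form (2) to the face on which $x_n=0$ and $t$ is the binary expansion of $k$. On this face

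$$k2^{n'}\le f\le(k+1)2^{n'},$$

so the face lies in $X_k$.

Each $\alpha_j$ is therefore nonnegative on the face. An affine function nonnegative on a cube is a nonnegative combination of $1$, $y_i$ and $1-y_i$, and each of these equals its own square. Hence the right side of the restricted identity has the form $\sigma_0-\sigma_1g$ with $\sigma_0,\sigma_1\in\Sigma(U')$.

By (7) we get $l\le\Lambda(f)$. Also $\Lambda(f)\le(k+1)2^{n'}$, because the difference between this number and $f$ is affine and nonnegative on the face. The bound is an integer, so it survives rounding. As $z^*=2^{n'+r}$, this proves (i) for $k\le2^r$. For larger $k$ it follows from $l_k\le z^*$.

For (ii), the same argument on any face with $t$ fixed and $x_n=0$ shows that $l_k=0$ implies $l_{k+1}\le\Lambda(0)=0$. ∎

The instance in (i) has a positive semidefinite matrix and distinct objective values, as required for convergence by Bárcia and Coelho. Recovering even half of its optimal value takes at least $2^{r-1}$ iterations.

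It remains to show that functional multipliers are really stronger than constant ones. For an index set $S$ let $|x_S|=\sum_{i\in S}x_i$, and consider the infeasible convex quadratic constraints

$$g_S(x)=(|x_S|-1)(|x_S|-2)+\tfrac1{100}\le0.$$

The degree estimate used below is due to Lee, Prakash, de Wolf and Yuen (2016). We give a direct argument for the case needed.

**Theorem 8:** The scheme of polynomials of degree at most 3 gives an identity $\sigma_1g_S=1+\sigma_0$ for every $S$. A scheme which gives such identities for all $S$ with constant $\sigma_1$ has dimension $2^{n^{\Omega(1)}}$.

**Proof:** With $e_2,e_3$ the elementary symmetric polynomials of $x_S$, we have on $B^n$

$$(1+200|x_S|)\,g_S=2.01+2e_2+1200e_3.$$

Monomials equal their own squares, so this proves the first statement.

For the second, let $\phi(z)=(|z|-1)(|z|-2)$ on $B^m$, where $|z|=\sum_iz_i$. Suppose that $\phi+1/50=\|P(z)\|_2^2$ for a vector $P$ of polynomials of degree at most $d$. The average of $\langle P(z),P(0)\rangle/\|P(0)\|_2$ over $|z|=j$ is a polynomial $Q(j)$ of degree at most $d$. It satisfies

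$$Q(0)=\sqrt{2.02},\qquad|Q(1)|,|Q(2)|\le\sqrt{0.02},\qquad|Q(j)|\le j\quad(1\le j\le m).$$

So the polynomial $(Q(j)-Q(0))/j$ is bounded by 3 on $\{1,\dots,m\}$, and it changes by more than $0.4$ between 1 and 2. By the inequality of Ehlich–Zeller and Rivlin–Cheney (see Nisan and Szegedy, 1994), its degree is $\Omega(\sqrt m)$.

Take $d=\lfloor c\sqrt m\rfloor$ with $c$ a small constant. Separation from the closed cone of sums of squares gives a $d$-positive $D$, of degree at most $2d$, with $\mathrm E[D(\phi+1/50)]<0$. Its Fourier coefficients are bounded in absolute value by $\mathrm ED$, so we may normalize $\mathrm ED=1$. Then $\|D\|_\infty\le(m+1)^{2d}$, and $\mathrm E[D(x_S)g_S]<-1/100$ whenever $|S|=m$.

Suppose now that a scheme $U$ of dimension $N\le m^d$ gives identities with constant $\sigma_1$. Then $g_S\in\Sigma(U)$ for all $S$. Choose points $x^1,\dots,x^N$ maximizing the absolute determinant of the evaluation matrix of $U$. By Cramer's rule, the basis with $u_i(x^j)=\delta_{ij}$ satisfies $|u_i|\le1$.

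Write $g_S=u^{\mathsf T}W_Su$ with $W_S\succeq0$. For $|S|=m$ we have $\operatorname{tr}W_S=\sum_jg_S(x^j)\le Nm^2$. Apply Theorem 3(b) to $uu^{\mathsf T}/N$, with $C=8$ and $m=\lfloor n^{1/C'}\rfloor$. It gives a list $S$ with

$$\mathrm E[D(x_S)g_S]\ge-N^2m^2(m+1)^{2d}m^{-8d}.$$

The right side tends to zero, a contradiction. Hence $N>m^d$ for large $n$. ∎

## 5. CONCLUSIONS

Feeding the bound back into a dual with functional multipliers closes the gap of every bounded polynomial problem, with subproblems whose size does not depend on the coefficients. Functional multipliers can also be exponentially more economical than any extended formulation. Nevertheless, for binary problems with one convex quadratic constraint, no scheme fixed in advance avoids a cost of $2^{\Omega(n/\log^2n)}$, paid either in its dimension or in the number of iterations.

The lower bounds do not cover methods which build their space of functions from the constraint, branch, or accumulate cuts other than the objective bound. The hard constraint depends on the scheme and is obtained probabilistically. The factor $\log^2n$ comes from the rising thresholds in the proof of Theorem 3, and we do not know whether it can be removed.

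## 6. REFERENCES

Bárcia, P. and Coelho, J.D. (1987). Constructive dual methods for nonlinear discrete programming problems. Working Paper 67, Faculdade de Economia, Universidade Nova de Lisboa.

Barthe, F. (1998). On a reverse form of the Brascamp–Lieb inequality. *Inventiones Mathematicae* 134.

Blekherman, G., Gouveia, J. and Pfeiffer, J. (2016). Sums of squares on the hypercube. *Mathematische Zeitschrift* 284.

Chlamtáč, E., Friggstad, Z. and Georgiou, K. (2013). Lift-and-project methods for set cover and knapsack. *Proceedings of WADS*.

Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and their Applications*.

*Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence* (2026). Preprint, arXiv:2612.35578.

Fiorini, S., Massar, S., Pokutta, S., Tiwary, H.R. and de Wolf, R. (2015). Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM* 62.

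Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences* 65.

Gouveia, J., Parrilo, P.A. and Thomas, R.R. (2013). Lifts of convex sets and cone factorizations. *Mathematics of Operations Research* 38.

Grigoriev, D. (2001). Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoretical Computer Science* 259.

Kothari, P., Meka, R. and Raghavendra, P. (2017). Approximating rectangles by juntas and weakly-exponential lower bounds for LP relaxations of CSPs. *Proceedings of STOC*.

Lee, J.R., Raghavendra, P. and Steurer, D. (2015). Lower bounds on the size of semidefinite programming relaxations. *Proceedings of STOC*.

Lee, T., Prakash, A., de Wolf, R. and Yuen, H. (2016). On the sum-of-squares degree of symmetric quadratic functions. *Proceedings of CCC*.

Lombardi, H., Perrucci, D. and Roy, M.-F. (2020). An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem. *Memoirs of the AMS* 263.

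Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity* 4.

Schoenebeck, G. (2008). Linear level Lasserre lower bounds for certain k-CSPs. *Proceedings of FOCS*.

Stengle, G. (1996). Complexity estimates for the Schmüdgen Positivstellensatz. *Journal of Complexity* 12.

Yannakakis, M. (1991). Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43.
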